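# Spurious Valleys at Every Width, for Every Non-Polynomial Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two remedies are commonly proposed for the bad local minima of neural networks: add neurons, or choose a better activation function. We show that no combination of the two removes spurious valleys, even when the inputs are Gaussian and the labels come from a very small network of the same architecture. For every non-polynomial activation and every width $n$, we construct a teacher with at most eleven unit-norm neurons for which the population loss of a width-$n$ student has a basin that *no descent path can leave*. Polynomials are therefore exactly the activations for which overparameterization guarantees a benign landscape. Unless the kernel of the activation solves a particular second-order differential equation, a single eight-neuron teacher works at all widths. For ReLU, an explicit five-neuron teacher works at all large widths.

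## 1. Introduction

Much of what is known about the optimization of neural networks comes from the teacher–student model, in which a network with one hidden layer is trained on Gaussian inputs to reproduce another such network. The data are as regular as possible and a perfect solution exists, so any failure is due to the landscape. Failures do occur: a ReLU student as wide as its teacher can have spurious local minima (Safran & Shamir, 2018).

These minima appear to be fragile. In experiments they become rare once the student is a few neurons, or a few times, wider than the teacher (Safran & Shamir, 2018; Martinelli et al., 2024). They also depend on the activation. Wide quadratic networks have none (Du & Lee, 2018), and activations can be designed to give neurons a favorable interaction (Panigrahy et al., 2018).

Polynomial networks are not universal approximators, however, so one would like the same guarantee for a non-polynomial activation. Is there such an activation, together with a function $n(k)$, for which students of width $n(k)$ can always descend to zero loss on every teacher of width $k$? To our knowledge this question was open even for ReLU, and even if $n(k)$ may grow arbitrarily fast.

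*We show that the answer is no for every square-integrable activation.* We prove the following.

- For every non-polynomial activation and every width, some teacher with at most eleven unit-norm neurons has a spurious valley. The loss in it is at least 99% of the loss of the zero function.
- Outside a finite-dimensional family of kernels, one eight-neuron teacher works for all widths. This covers tanh, the logistic function, softplus and SiLU.
- For ReLU, an explicit five-neuron teacher works for all large widths, in every dimension $d\ge3$.
- For tanh, the first result also holds with unconstrained weights and trainable biases, with another absolute constant in place of eleven.

### 1.1. Related Work

Safran & Shamir (2018) certified spurious minima for ReLU students with no or very few extra neurons. Safran et al. (2021) and Arjevani & Field (2022) showed how extra neurons turn such minima into saddles.

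Local minima of wider networks can sometimes be made by duplicating neurons (Fukumizu & Amari, 2000). The closest result to ours is of this kind. Zimmermann et al. (2026, Theorem 11) give a planar three-neuron ReLU teacher with positive output weights that has spurious local minima at every width, obtained by letting student neurons collide. Such minima are not valleys, because shifting weight between the copies frees a neuron at no cost (see also Petzka & Sminchisescu, 2021). In our minima all $n$ neurons are linearly independent, and every escape must first raise the loss.

Venturi et al. (2019) proved that wide polynomial networks have no spurious valleys. For nonnegative non-polynomial activations they produced valleys at any width, using a data distribution built for that width. Ding et al. (2022) found bad local minima of wide networks on finite datasets. Neither result concerns Gaussian inputs with a teacher of bounded size.

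On the design side, Panigrahy et al. (2018) viewed neurons as interacting charges and chose the activation to obtain a nearly harmonic interaction. Their guarantees are for training one neuron at a time. Ge et al. (2018) used Hermite expansions to build a different objective with a benign landscape. We use both the electrostatic picture and the Hermite expansion. We also use the optimality conditions of convex neural networks (Bengio et al., 2005; Bach, 2017).

## 2. Theoretical Background

### 2.1. Preliminaries and Notation

Let $x\sim\mathcal N(0,I_d)$. Norms and inner products of functions are taken in $L^2$ of this measure. The activation $\phi$ is square-integrable with respect to $\mathcal N(0,1)$. A *neuron* is a function $\psi_w(x)=\phi(w\cdot x)$ with $w\in\mathbb S^{d-1}$. The teacher, student and loss are

$$f^*=\sum_{i=1}^k b_i\psi_{v_i},\qquad f=\sum_{i=1}^n a_i\psi_{w_i},\qquad L=\|f-f^*\|^2 .$$

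Both layers are trained, so the parameter space is $\mathbb R^n\times(\mathbb S^{d-1})^n$. For $n\ge k$ the minimum of $L$ is zero.

**Definition 2.1.** A *trap* is a nonempty open set $U$ of student parameters, with compact closure, such that
$$0<\min_{\overline U}L<\min_{\partial U}L .$$
Its *level* is $\min_{\overline U}L$.

The points of $U$ with loss below $\min_{\partial U}L$ form a nonempty open set. No *descent path*, meaning a continuous path along which $L$ does not increase, can leave this set. A trap thus contains a spurious local minimum and a spurious valley in the sense of Venturi et al. (2019). It also survives small changes of the teacher. The neurons of a minimizer in a trap are linearly independent, since otherwise a line of constant loss would reach $\partial U$.

### 2.2. Activations and Kernels

Let $\phi=\sum_j\beta_jh_j$ be the expansion in orthonormal Hermite polynomials. Then

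$$\langle\psi_w,\psi_v\rangle=K(w\cdot v),\qquad K(c)=\sum_{j\ge0}\kappa_jc^j,\qquad\kappa_j=\beta_j^2. \tag{1}$$

Conversely, every summable nonnegative sequence $(\kappa_j)$ comes from some activation (Daniely et al., 2016; Simon et al., 2022, Theorem 3.1). The loss depends on $\phi$ only through $K$, so a statement about all activations is a statement about all such series.

Each $K$ is continuous on $[-1,1]$ and analytic on $(-1,1)$. If $\phi\ne0$, it is positive on $(0,1]$. We write $K'(1)=\sum_jj\kappa_j\in[0,\infty]$.

If $\phi$ is not a polynomial, distinct neurons with no antipodal pair are linearly independent. Indeed,
$$\Big\|\sum_ia_i\psi_{w_i}\Big\|^2=\sum_j\kappa_j\sum_{i,i'}a_ia_{i'}(w_i\cdot w_{i'})^j .$$
Every inner sum is nonnegative, the inner sums tend to $\sum_i a_i^2$ as $j\to\infty$, and infinitely many $\kappa_j$ are positive.

### 2.3. Potentials and Equilibria

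The *potential* of a teacher is $T(w)=\langle f^*,\psi_w\rangle$. We confine the student to a compact set $\Omega$ of neurons, give it nonnegative output weights, and ask when these constraints are inactive. The arguments below apply to any continuous family of neurons indexed by a manifold.

Let $T$ be any continuous function on $\Omega$. For a finite measure $\mu\ge0$ on $\Omega$, put
$$f_\mu=\int\psi_w\,d\mu(w),\qquad Q(\mu)=\|f_\mu\|^2-2\int T\,d\mu,\qquad R_\mu(w)=T(w)-\langle f_\mu,\psi_w\rangle .$$
When $T$ is the potential of $f^*$, the loss of $f_\mu$ is $\|f^*\|^2+Q(\mu)$. We assume throughout that, for some $m>0$,

$$\|f_\mu\|^2\ge m\,\mu(\Omega)^2\quad\text{for all }\mu\ge0. \tag{2}$$

Let $E_n$ be the infimum of $Q$ over measures supported on at most $n$ points, so that $0=E_0\ge E_1\ge\cdots$. By (2), $Q(\mu)\le0$ implies $\mu(\Omega)\le2\|T\|_\infty/m$. Hence $E_n$ is attained, and it is continuous in $T$ for the uniform norm. Expanding the square gives

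$$Q(\nu)-Q(\mu)=\|f_\nu-f_\mu\|^2-2\int R_\mu\,d(\nu-\mu). \tag{3}$$

Call $\mu$ an *equilibrium* if $R_\mu\le0$ on $\Omega$ and $\int R_\mu\,d\mu=0$.

**Lemma 2.2.**

(a) If $\mu$ attains $E_n$, then $R_\mu=0$ at each atom of $\mu$.

(b) If $E_n=E_{n-1}$, then there is a finitely supported equilibrium.

(c) If $\mu$ is an equilibrium, then $Q(\nu)-Q(\mu)\ge\|f_\nu-f_\mu\|^2$ for all $\nu\ge0$. In particular, all equilibria define the same function $f_\mu$.

(d) Let $T$ be the potential of $f^*$. Suppose that $E_n<E_{n-1}$, that $\|f^*\|^2+E_n>0$, and that no measure attaining $E_n$ has an atom on $\partial\Omega$. Then the width-$n$ loss has a trap of level $\|f^*\|^2+E_n$.

*Proof.* Apply (3) with $\nu=\mu+s\delta_w$ and $s\to0$. At an atom, $s$ may have either sign, which gives (a). If $\mu$ attains $E_{n-1}=E_n$, then every $w\in\Omega$ and $s>0$ are allowed. Thus $R_\mu\le0$, which with (a) gives (b). Part (c) is immediate from (3).

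For (d), take $A>2\|T\|_\infty/m$ and $U=(0,A)^n\times(\operatorname{int}\Omega)^n$. A minimizer has exactly $n$ atoms, all interior, and mass below $A$. It therefore lies in $U$. Now consider a point of $\partial U$. If some $a_i=0$, then $Q\ge E_{n-1}>E_n$. If some $a_i=A$, then $Q>0$. Otherwise the point has an atom on $\partial\Omega$ and is not a minimizer. So $Q>E_n$ on the compact set $\partial U$. ∎

A simple way to keep atoms off the boundary is to surround a low positive hill of $T$ by negative values. Let $m$ and $M$ be the minimum and maximum of $\langle\psi_w,\psi_v\rangle$ over $\Omega\times\Omega$. Call $(\Omega,T)$ an *island* if $m>0$, $\partial\Omega\neq\emptyset$, and

$$0<\max_\Omega T<\tfrac1{10}\sqrt{m/M}\;\min_{\partial\Omega}(-T). \tag{4}$$

Then (2) holds, and (4) is an open condition on $T$.

We always build islands in the same way. Suppose that $m>0$, that $T_0\le0$ on $\Omega$, and that $T_0<0$ on $\partial\Omega$. If $T_0(w_0)=0<T_1(w_0)$ at some $w_0\in\Omega$, then $(\Omega,T_0+\varepsilon T_1)$ is an island for all small $\varepsilon>0$.

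**Lemma 2.3.** Let $(\Omega,T)$ be an island.

(a) If $T$ is the potential of $f^*$ and $E_n<E_{n-1}$, then the width-$n$ loss has a trap of level at least $0.99\|f^*\|^2$.

(b) Suppose that distinct neurons in $\Omega$ are linearly independent. Suppose also that $\Omega$ and $T$ are invariant under a group of rotations whose orbits in $\Omega$ are all infinite. Then $E_n<E_{n-1}$ for every $n\ge1$.

*Proof.* (a) On $\partial\Omega$ we have $R_\mu\le T<0$, so minimizers have no atoms there. By (2), $E_n\ge-(\max T)^2/m$. By Cauchy–Schwarz, $\|f^*\|^2\ge\min_{\partial\Omega}T^2/M>0$. Hence (4) gives $E_n\ge-0.01\|f^*\|^2$, and Lemma 2.2(d) applies.

(b) Otherwise there is a finitely supported equilibrium $\mu$. Rotations preserve inner products of neurons, so each rotated copy $g\mu$ is also an equilibrium. Thus $f_{g\mu}=f_\mu$, and linear independence gives $g\mu=\mu$. Since orbits are infinite, $\mu=0$. Then $T=R_\mu\le0$ on $\Omega$, contradicting (4). ∎

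## 3. Theoretical Results

We collect the statements first. Write $[z]_+=\max(z,0)$.

> **Theorem 3.1 (Every activation, every width).** Let $d=3$ and let $\phi$ be non-polynomial. For every $n\ge1$ there is a teacher with at most $11$ neurons for which the width-$n$ loss has a trap of level at least $0.99\|f^*\|^2$.
>
> **Corollary 3.2.** Let $d=3$. The following are equivalent.
> (a) $\phi$ is a polynomial.
> (b) For each $k$ there is a width $n$ such that, for every teacher with at most $k$ neurons, every width-$n$ student has a descent path to zero loss.
>
> **Theorem 3.3 (One teacher).** Let $d\ge4$ and let $\phi$ be non-polynomial. Suppose that $K$ satisfies no equation
> $$(\alpha_0+\alpha_1c^2)K''+\alpha_2\,cK'+\alpha_3K=0 \tag{5}$$
> on $(-1,1)$ with constants $\alpha_i$ not all zero. Then a single teacher with at most $8$ neurons has, at every width, a trap of level at least $0.99\|f^*\|^2$. The hypothesis holds whenever $\phi$ is smooth, has all derivatives square-integrable, and is not entire.
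>
> **Theorem 3.4 (ReLU).** Let $d\ge3$, $\phi(z)=[z]_+$, and
> $$f^*(x)=[x_3+x_1]_++[x_3-x_1]_++[x_3+x_2]_++[x_3-x_2]_+-4[x_3]_+ .$$
> At every sufficiently large width, the loss has a trap of level at least $0.1\|f^*\|^2$.
>
> **Theorem 3.5 (Free weights and biases).** Let $d=2$ and let the neurons be $\tanh(w\cdot x+b)$, with $(w,b)\in\mathbb R^2\times\mathbb R$ unconstrained. There is a constant $k$ such that, for every $n\ge1$, some teacher with at most $k$ neurons has a trap at width $n$ of level at least $0.99\|f^*\|^2$.

Theorem 3.1 is proved below and Theorem 3.4 in Section 4. The remaining proofs are in Appendix A.

**Proof of Theorem 3.1.** Let $\mathcal Dg=((1-c^2)g')'$ be the Legendre operator. The Laplacian on $\mathbb S^2$ sends $w\mapsto g(w\cdot v)$ to $w\mapsto(\mathcal Dg)(w\cdot v)$. We need one fact about $\mathcal D$.

*Claim.* If $g:(-1,1)\to\mathbb C$ is smooth and bounded, and $(\mathcal D-\lambda)g$ is a polynomial for some $\lambda\in\mathbb C$, then $g$ is a polynomial.

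Indeed, $\mathcal Dg$ is bounded, so $(1-c^2)g'$ has limits at $\pm1$. These limits vanish, since otherwise $g$ would diverge logarithmically. Integrating twice by parts against the Legendre polynomial $P_\ell$ gives
$$\int_{-1}^1 P_\ell\,(\mathcal D-\lambda)g=-\big(\ell(\ell+1)+\lambda\big)\int_{-1}^1 P_\ell\, g .$$
Hence $\int P_\ell\,g=0$ for all large $\ell$, which proves the claim.

In particular, $K$ and $\mathcal DK$ are linearly independent. We now distinguish two cases.

*Case 1: $K'(1)<\infty$.* Because $\kappa_j\ge0$, we have $|K'|\le K'(1)$, and $K''$ is nondecreasing on $[0,1)$. Hence
$$(1-c^2)|K''(c)|\le2(1-|c|)K''(|c|)\le2K'(1),$$
so $\mathcal DK$ is bounded. If $(\mathcal D-\lambda_1)(\mathcal D-\lambda_2)K=0$, two applications of the claim would make $K$ a polynomial. Therefore
$$F_0=K,\qquad F_1=\mathcal DK,\qquad F_2=\tfrac14\mathcal D(\mathcal D+2)K$$
are linearly independent.

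These functions are analytic, so their Wronskian is nonzero at some $c_0\in(\frac34,1)$. Their span then contains $t_0$ and $t_1$ with
$$t_0(c_0)=t_0'(c_0)=0,\qquad t_0''(c_0)=-1,\qquad t_1(c_0)=1 .$$
Let $\Omega=\{w\in\mathbb S^2:|w\cdot e_3-c_0|\le\eta\}$. For small $\eta$ this band lies in $\{\frac34<w\cdot e_3<1\}$, so any two of its points have positive inner product. For small $\eta$ and then small $\varepsilon$, the function
$$T_\infty(w)=(t_0+\varepsilon t_1)(w\cdot e_3)$$
makes $\Omega$ an island. Applying Lemma 2.3(b) to rotations about $e_3$ gives $E_n<E_{n-1}$ for every $n$.

Fix $n$. Both (4) and $E_n<E_{n-1}$ persist when $T_\infty$ is replaced by a uniformly close function. By Lemma 2.3(a), it remains to approximate $T_\infty$ uniformly on $\Omega$ by potentials of eleven-neuron teachers.

Let $g$ be smooth near $e_3$ on $\mathbb S^2$. Its mean over a regular pentagon inscribed in the circle $\{v\cdot e_3=1-2s\}$ is

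$$g(e_3)+s\,\Delta g(e_3)+\tfrac14s^2\,\Delta(\Delta+2)g(e_3)+O(s^{5/2}). \tag{6}$$

To see this, expand $g$ to fourth order in the first two coordinates. The remainder is $O(s^{5/2})$, and the pentagon and the circle give the same mean to polynomials of degree at most four. It thus suffices to check (6) for circle means of spherical harmonics, which span all fourth-order expansions. For a harmonic of degree $\ell$, the circle mean is $P_\ell(1-2s)g(e_3)$, and
$$P_\ell(1-2s)=1-\ell(\ell+1)s+\tfrac14(\ell-1)\ell(\ell+1)(\ell+2)s^2+O(s^3).$$
This proves (6), with a constant controlled by the local $C^5$ norm of $g$.

Apply (6) to $g(v)=K(v\cdot w)$. Since $\Omega$ avoids $\pm e_3$, these functions have uniformly bounded $C^5$ norms near $e_3$ for $w\in\Omega$. The potential $A_s$ of the pentagon, with weights $\frac15$, therefore satisfies
$$A_s(w)=(F_0+sF_1+s^2F_2)(w\cdot e_3)+O(s^{5/2})$$
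uniformly on $\Omega$. Here $A_0$ is the potential of the single neuron $e_3$. As $s\to0$, the three functions
$$A_0,\qquad\frac{A_s-A_0}{s},\qquad\frac{A_{2s}-2A_s+A_0}{2s^2}$$
converge to $F_0,F_1,F_2$. Together they use $1+5+5$ neurons, which completes Case 1.

*Case 2: $K'(1)=\infty$.* Take an equilateral triangle of neurons, with weights $\frac13$, on the circle $\{v\cdot e_3=c\}$, where $|c|<1$. Its potential is smooth near $e_3$ and has threefold symmetry. At $e_3$ it therefore has value $K(c)$, gradient zero, and Hessian $\frac12\mathcal DK(c)\,I$.

Choose two heights $c$ at which the vectors $(K(c),\mathcal DK(c))$ are independent. The six neurons then give a potential $T_0$ with value $0$ and Hessian $-I$ at $e_3$, and a potential $T_1$ with value $1$. A small closed cap $\Omega$ about $e_3$, with $T=T_0+\varepsilon T_1$, is an island on which $T$ is smooth.

Suppose that $\mu$ is a finitely supported equilibrium. Since $\max T>0$, it has an atom $w_0$, of some mass $a>0$. This atom is interior, because $R_\mu(w_0)=0$ while $R_\mu<0$ on $\partial\Omega$. The function $R_\mu(w)+aK(w\cdot w_0)$ is smooth near $w_0$. Hence the mean of $R_\mu$ over the circle of angular radius $h$ about $w_0$ equals
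$$a\big(K(1)-K(\cos h)\big)+O(h^2).$$
As $K'(1)=\infty$, this is positive for small $h$, contradicting $R_\mu\le0$. So $E_n<E_{n-1}$ for all $n$ by Lemma 2.2(b), and Lemma 2.3(a) finishes the proof. ∎

**Extra neurons are absorbed.** Width helps when some neuron becomes redundant and can be moved elsewhere for free. In Case 1 the student is trying to form a continuous ring, so each additional neuron improves the fit slightly and none is redundant.

**The cause is not a mismatch of signs.** Our students have positive output weights, while our teachers use both signs. For an odd activation such as tanh, $(b,v)$ and $(-b,-v)$ define the same term. In that case Theorems 3.1 and 3.3 hold with all teacher weights nonnegative.

**The traps are shallow.** By (3), deleting the lightest neuron of a minimizer $\mu$ costs at most $K(1)(\mu(\Omega)/n)^2$. Our barriers therefore shrink with the width, in agreement with asymptotic connectivity results (Freeman & Bruna, 2017), although the loss behind them stays large. We make no claim that a typical initialization is trapped, so there is no conflict with mean-field convergence (Chizat & Bach, 2018).

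## 4. Case Study: a Five-Neuron ReLU Teacher

The ReLU kernel satisfies $(1-c^2)K''+cK'-K=0$, so Theorem 3.3 does not cover it. We instead write down an equilibrium supported on a whole great circle.

**Proof of Theorem 3.4.** The teacher can be rewritten as
$$f^*(x)=[|x_1|-|x_3|]_++[|x_2|-|x_3|]_+ .$$
Put $u_\theta=(\cos\theta,\sin\theta,0,\dots,0)$. Write $(x_1,x_2)=\rho(\cos\theta,\sin\theta)$ and $\tau=|x_3|/\rho$. Then
$$f^*(x)=\rho H_\theta(\tau),\qquad H_\theta(\tau)=[|\cos\theta|-\tau]_++[|\sin\theta|-\tau]_+ .$$
Let $p(\tau)=\frac32(1+\tau^2)^{-5/2}$, a probability density on $[0,\infty)$, and define $F(\theta)=\int_0^\infty H_\theta\,p\,d\tau$.

*Step 1: $\rho F(\theta)$ is a positive mixture of neurons.* We have $F(\theta)=J(\cos\theta)+J(\sin\theta)$, where
$$J(\alpha)=\frac12\left(\frac{1+2\alpha^2}{\sqrt{1+\alpha^2}}-1\right)$$
is the even function with $J(0)=0$ and $J''=p$. Direct differentiation gives
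$$(1-\alpha^2)J''-\alpha J'+J=\tfrac12\big(q(\alpha^2)-1\big),\qquad q(z)=\frac{4-2z}{(1+z)^{5/2}} .$$
On $[0,1]$, $q$ is a product of two positive, decreasing, convex functions, so it is convex. Therefore

$$F''+F=\tfrac12\big(q(\cos^2\theta)+q(\sin^2\theta)\big)-1\ \ge\ q(\tfrac12)-1=\frac{3}{(3/2)^{5/2}}-1>0. \tag{7}$$

Let $\mu$ be the measure $\frac12(F''+F)(\vartheta)\,d\vartheta$ on the neurons $u_\vartheta$, $0\le\vartheta<2\pi$. Since $F$ has period $\pi/2$, a shift of variable and integration by parts give
$$f_\mu(x)=\frac\rho2\int_\theta^{\theta+\pi}\sin(\vartheta-\theta)(F''+F)(\vartheta)\,d\vartheta=\rho F(\theta).$$

*Step 2: $\mu$ is an equilibrium on a thin band.* The residual $r=f^*-f_\mu$ is Lipschitz and even in each coordinate. Define $R(w)=\mathbb E\big[r(x)[w\cdot x]_+\big]$ for $w\in\mathbb R^d\setminus\{0\}$. This function is positively homogeneous and even in each coordinate. It is $C^2$, with
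$$\nabla^2R(w)=\frac{1}{\sqrt{2\pi}\,|w|}\,\mathbb E\big[r(x)\,xx^\top\,\big|\,w\cdot x=0\big].$$

Take $w=u_{\theta-\pi/2}$. On the hyperplane $w\cdot x=0$, write $x=yu_\theta+\sum_{j\ge3}x_je_j$. There
$$r=|y|\,G(\tau),\qquad G=H_\theta-F(\theta),\qquad\tau=|x_3|/|y| .$$
In the plane of $(y,x_3)$, the radius is independent of $\tau$. The density of $\tau$ is proportional to $(1+\tau^2)^{-1}$, and $|y|$ is the radius times $(1+\tau^2)^{-1/2}$. So, up to positive constants, the second derivatives of $R$ in the directions $u_\theta$, $e_3$ and $e_j$ (for $j\ge4$) are

$$\int G\,p\,d\tau,\qquad\int G\,\tau^2p\,d\tau,\qquad\int G\,(1+\tau^2)\,p\,d\tau. \tag{8}$$

The first integral is zero by the definition of $F$. The other two are negative, because $G$ is nonincreasing and nonconstant with mean zero, while $\tau^2$ is strictly increasing.

By homogeneity, the vanishing of the first integral says that $(\partial_\vartheta^2+1)R(u_\vartheta)=0$. Since $R(u_\vartheta)$ has period $\pi$, it vanishes identically.

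Let $z$ denote the last $d-2$ coordinates of $w$. We have shown that $R=0$ on the plane $z=0$, and evenness gives $\nabla_zR=0$ there. On the circle, $\nabla_z^2R$ is diagonal by evenness and negative definite by (8). By continuity, there is $\eta\in(0,1)$ such that $R(w)<0$ for all unit $w$ with $0<|z|\le\eta$.

Set $\Omega=\{w\in\mathbb S^{d-1}:|z|\le\eta\}$. Then $\mu$ is an equilibrium on $\Omega$, and $R_\mu=R<0$ on $\partial\Omega$. Condition (2) holds because $\|f_\nu\|\ge\mathbb Ef_\nu=\nu(\Omega)/\sqrt{2\pi}$.

*Step 3: the residual is large.* In spherical coordinates on $(x_1,x_2,x_3)$, there is one constant $C>0$ such that
$$\|f^*\|^2=C\iint H_\theta^2\,p\,d\tau\,d\theta,\qquad\|r\|^2=C\iint\big(H_\theta-F(\theta)\big)^2p\,d\tau\,d\theta .$$
The function $H_\theta$ vanishes for $\tau>1$, and $\int_0^1p=J'(1)=5/(4\sqrt2)<0.9$. By Cauchy–Schwarz, $F(\theta)^2\le0.9\int H_\theta^2\,p\,d\tau$. Hence $\|r\|^2\ge0.1\|f^*\|^2$.

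*Step 4: finite students are trapped.* A finite ReLU network is piecewise linear. By (7), $f_\mu$ is linear on no open set. Lemma 2.2(b,c) therefore gives $E_n<E_{n-1}$ for every $n$.

Lemma 2.2(c) gives $E_n\ge Q(\mu)$, and Riemann sums for $\mu$ show that $E_n\to Q(\mu)$. Any $\nu$ attaining $E_n$ satisfies $\|f_\nu-f_\mu\|^2\le E_n-Q(\mu)$. For large $n$, every such $R_\nu$ is thus uniformly close to $R$, and so is negative on $\partial\Omega$. By Lemma 2.2(a), no minimizer has an atom there. Lemma 2.2(d) now gives a trap of level
$$\|f^*\|^2+E_n\ \ge\ \|f^*\|^2+Q(\mu)=\|r\|^2\ \ge\ 0.1\|f^*\|^2 . \qquad∎$$

**Unconstrained weights.** For ReLU the unit-norm constraint is no restriction. The map $(a_i,w_i)\mapsto(a_i|w_i|,w_i/|w_i|)$ preserves the loss. A descent path starting below the barrier maps into a compact subset of $U$, on which each $a_i|w_i|$ is bounded away from zero. So no $w_i$ can reach the origin, and the path never escapes. The spurious valleys of Theorem 3.4 are thus present in the usual bias-free parameterization.

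## 5. Conclusions

For unit-norm neurons and Gaussian inputs, overparameterization guarantees a descent path to the teacher if and only if the activation is a polynomial. A convergence theorem for any other activation must use more than the sizes of the two networks. It needs, for example, random initialization, noise, or an assumption on the teacher.

Three questions remain open. First, when $K'(1)<\infty$ and $K$ solves (5), as for erf and sinusoids, our teacher depends on $n$, except in the case of ReLU. We do not know whether each fixed teacher eventually becomes benign for these activations. Second, our ReLU teacher has one negative output weight. We do not know whether positive ReLU teachers, in particular orthonormal ones, can have traps at all large widths. Third, we have treated trainable biases only for tanh.

## A. Proofs of Corollary 3.2, Theorem 3.3, and Theorem 3.5

**Proof of Corollary 3.2.** Theorem 3.1 shows that (b) implies (a). The converse follows the argument of Venturi et al. (2019).

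If $\phi$ is a polynomial, the neurons span a space of finite dimension $D$. Let $n\ge D+k$. While more than $D$ output weights are nonzero, move them along a linear dependence until one vanishes. This leaves $f$ unchanged and frees at least $k$ neurons, which we move onto the teacher's neurons. A straight line in the output weights now realizes $(1-t)f+tf^*$. Its loss is $(1-t)^2L$. ∎

**Proof of Theorem 3.3.** Write $w=(u,z)\in\mathbb R^2\times\mathbb R^{d-2}$. The pair of teacher neurons $(\cos\theta,\pm\sin\theta,0,\dots,0)$, with weights $\frac12$, has potential
$$B_\theta(u)=\tfrac12K(u_1\cos\theta+u_2\sin\theta)+\tfrac12K(u_1\cos\theta-u_2\sin\theta).$$
This function does not depend on $z$, is analytic for $|u|<1$, and is even in $u_2$.

Let $u^0=(s,0)$ with $s=0.9$, and put $c=s\cos\theta$. At $u^0$ we have $\partial_2B_\theta=\partial_1\partial_2B_\theta=0$ and
$$\big(B_\theta,\ \partial_1B_\theta,\ \partial_1^2B_\theta,\ \partial_2^2B_\theta\big)=\Big(K(c),\ \frac cs K'(c),\ \frac{c^2}{s^2}K''(c),\ \Big(1-\frac{c^2}{s^2}\Big)K''(c)\Big).$$
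A linear relation among these four functions of $c\in[-s,s]$ would extend analytically to an equation of the form (5). Hence there are four angles at which the vectors above form a basis of $\mathbb R^4$.

The resulting eight neurons give a potential $T_0$ with value $0$, gradient $0$ and Hessian $-I$ at $u^0$. They also give a potential $T_1$ with value $1$ there.

Let $\Omega=\{w\in\mathbb S^{d-1}:|u-u^0|\le\eta\}$ with $\eta\le0.05$ small. Its points have first coordinate at least $0.85$, so their pairwise inner products are positive. Thus $(\Omega,T_0+\varepsilon T_1)$ is an island for small $\varepsilon$. It is invariant under $SO(d-2)$ acting on $z$. All orbits are infinite, because $z\ne0$ on $\Omega$ and $d\ge4$. Lemma 2.3 gives a trap at every width.

For the last assertion, let $\phi$ be smooth and non-polynomial with all derivatives square-integrable. Then $\sum_jj^N\kappa_j<\infty$ for every $N$. Suppose that (5) holds. Comparing coefficients gives
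$$\alpha_0(j+1)(j+2)\,\kappa_{j+2}=-\big(\alpha_1j(j-1)+\alpha_2j+\alpha_3\big)\kappa_j .$$
If $\alpha_0=0$, at most two $\kappa_j$ are nonzero, which is excluded. So along each parity of $j$, either $\kappa_j$ eventually vanishes or
$$\kappa_{j+2}/\kappa_j=\lambda+O(1/j),\qquad\lambda=-\alpha_1/\alpha_0\ge0 .$$
In the second case, $\lambda\ge1$ would bound $\kappa_j$ below by a power of $j$ along that parity, which is impossible. Hence $\kappa_j$ decays at least geometrically.

The explicit coefficients of $h_j$ give $|h_j(\zeta)|\le e^{\sqrt j|\zeta|}$ for $\zeta\in\mathbb C$. The Hermite series of $\phi$ therefore converges locally uniformly on $\mathbb C$, and $\phi$ is entire. ∎

**Proof of Theorem 3.5.** Neurons near $(w,b)=(0,1)$ are close to a nonzero constant. Fix $s_0\in(0,1)$ so small that all neurons with $|w|\le2s_0$ and $|b-1|\le s_0$ have positive pairwise inner products.

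For a polynomial $P$ in $|x|^2$, the potential of the target $P$ depends only on $s=|w|$ and $b$:
$$T_P(s,b)=\mathbb E\big[\bar P(x_1)\tanh(sx_1+b)\big],\qquad\bar P(x_1)=\mathbb E[P\mid x_1].$$
As $P$ varies, $\bar P$ ranges over all even polynomials.

We claim that the six derivatives of $T_P$ of order at most two at $(s_0,1)$ can be prescribed freely. If not, some function
$$g(y)=q_2(y)\tanh''(s_0y+1)+q_1(y)\tanh'(s_0y+1)+q_0\tanh(s_0y+1)$$
is orthogonal to all even polynomials, where the $q_j$ are polynomials of degree at most $j$, not all zero. Then $g$ is odd.

The poles of the meromorphic function $g$ lie on the line $\operatorname{Re}y=-1/s_0$. By oddness they are symmetric about the origin, so there are none. But $\tanh''$ has infinitely many triple poles, at each of which $q_2$ must vanish. Hence $q_2=0$. The double poles of $\tanh'$ then force $q_1=0$, and the simple poles of $\tanh$ force $q_0=0$. This proves the claim.

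As before, we obtain a polynomial $P$ and $\eta\in(0,s_0)$ such that
$$\Omega=\{(w,b):(|w|-s_0)^2+(b-1)^2\le\eta^2\}$$
is an island for $T_P$. It is invariant under $SO(2)$, with infinite orbits.

The hyperbolic tangents of nonconstant affine functions, no two equal up to sign, are linearly independent (Sussmann, 1992). This applies on $\Omega$, where $w\neq0$ and $b>0$. By Lemma 2.3(b), $E_n<E_{n-1}$ for every $n$.

Finally, write $P$ as a finite sum $\sum_i\gamma_i(v_i\cdot x)^{m_i}$, and choose $b_i$ with $\tanh^{(m_i)}(b_i)\ne0$. Consider the $m_i$-th difference quotient of $t\mapsto\tanh(tv_i\cdot x+b_i)$ at $t=0$. It uses $m_i+1$ neurons, and by dominated convergence it tends in $L^2$ to $\tanh^{(m_i)}(b_i)(v_i\cdot x)^{m_i}$.

So $P$ is an $L^2$ limit of teachers with $k=\sum_i(m_i+1)$ neurons, and their potentials converge to $T_P$ uniformly on $\Omega$. For each $n$, a sufficiently close teacher satisfies both (4) and $E_n<E_{n-1}$. Lemma 2.3(a) gives the trap. ∎
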